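# Locating Changes in Finite Hidden Markov Models When the Change-Imposing Mechanism Has Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the time of a change can be recovered if it is chosen by a mechanism that watches its own data. The model is a known finite-state hidden Markov model with positive transition probabilities, whose state emits both the observations and the mechanism's data. One condition decides the question: whether the mechanism, by selecting stretches of its data, can make nominal observations imitate post-change ones. Let the Kullback–Leibler rate $I$ be finite and the average false alarm period be at least $\gamma$. Without imitation, one procedure has both first-order optimum delay and bounded worst-case location error. With imitation, the min-max error is asymptotically $\log\gamma/(2I)$, and subtracting a constant from the alarm time attains it. For finite observation alphabets, a single procedure has bounded error whenever this is possible, without knowing what the mechanism sees. If the mechanism must act by time $N$, the same condition decides boundedness, and the min-max error is $\log N/(2\kappa)+o(\log N)$, where $\kappa$ is the least entropy cost of exact imitation.

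## I. Introduction

Let $\{z_t\}_{t\ge0}$ be a hidden Markov chain on $\{1,\dots,d\}$ and $\tau\in\{0,1,\dots\}$ a changetime. Up to and including $\tau$, the chain has transition matrix $g_\infty$ and follows its stationary law $\pi$. Given the chain, pairs $(\xi_t,w_t)$ are emitted independently with laws $F_\infty(\cdot|z_t)$. After $\tau$, the chain continues from $z_\tau$ with transition matrix $g_0$ and emits $\xi_t$ with law $F_0(\cdot|z_t)$. The alphabets are arbitrary standard Borel spaces and all laws are known. We write $\mathsf P_t,\mathsf E_t$ for a change at time $t$, and $\mathsf P_\infty,\mathsf E_\infty$ for no change.

The statistician sees $\{\xi_t\}$. Following Moustakides [1], the changetime is selected by a *change-imposing mechanism* that sees $\{w_t\}$.

Let $P$ and $Q$ be the stationary laws of the observations in the nominal and post-change regimes, and let $W$ be the nominal law of $\{w_t\}$. A subscript $n$ denotes the marginal on $n$ consecutive samples. Throughout we assume:

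- every entry of $g_\infty$ and $g_0$ is at least some $a>0$;
- $P\neq Q$.

The rate $I=\lim_n n^{-1}D(Q_n\|P_n)$ is then positive, and it is finite exactly when $D(Q_1\|P_1)$ is.

In [1] the mechanism's information alters the best probability of immediate detection. In our model it has no first-order effect on the average delay. It is decisive, however, for the question that follows an alarm: *when did the change happen?* We characterize the information that makes this question unanswerable, and we compute the min-max error to first order.

## II. Performance Measure

A *procedure* consists of a stopping time $T$ of the observations and an estimate $\hat\tau$ computed from $\xi_1,\dots,\xi_T$. Independent randomization is allowed, and $\hat\tau=\infty$ when $T=\infty$. With $\mathcal F^w_t=\sigma\{w_1,\dots,w_t\}$, the worst-case delay and location error are

$$
\mathcal J(T)=\sup_{t\ge0}\operatorname{ess\,sup}\mathsf E_t[T-t\mid T>t,\mathcal F^w_t],
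$$

$$
\mathcal E(T,\hat\tau)=\sup_{t\ge0}\operatorname{ess\,sup}\mathsf E_t\big[|\hat\tau-t|\ \big|\ T>t,\mathcal F^w_t\big].
$$

By the argument of [1, Lemma 1], these are the worst values over all $\{\mathcal F^w_t\}$-stopping times $\tau$, conditioned on no false alarm. We impose the constraint

$$
\mathsf E_\infty[T]\ge\gamma. \tag{1}
$$

The essential supremum lets the mechanism wait for arbitrarily rare events, so we also study a mechanism with a deadline. It is described by $\mathcal F^w_t$-measurable weights $u_t\ge0$ with $\sum_{t\le N}u_t=1$, where $u_t$ is the conditional probability that $\tau=t$. We define

$$
\mathcal R_N=\inf_{\hat\tau}\sup_{\tau\le N}\mathsf E_\tau|\hat\tau-\tau|,
\qquad
\mathsf E_\tau|\hat\tau-\tau|=\sum_{t\le N}\mathsf E_t\big[u_t|\hat\tau-t|\big].
$$

Here $\hat\tau$ may use the entire infinite observation sequence.

The four cases of [1] are i) $w_t$ constant, ii) $w_t=\xi_t$, iii) $w_t=z_t$ and iv) $w_t=(\xi_t,z_t)$. Noisy or partial versions of these are also covered.

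Data-dependent changetimes appear in Ritov [2] and Moustakides [3], where they explain the difference between the criteria of Lorden [4] and Pollak [5]. Asymptotic delay theory for dependent data and hidden Markov models is developed in [6], [7]. The theory of locating a change starts from Hinkley's bounded-error result [8]. It includes optimal offline rates [9] and inference after an alarm [10]–[12]. These works on location treat the changetime as a fixed parameter. In [13] an adversary corrupts observations, whereas our mechanism alters none and only chooses a moment. Our imitation condition is a process-level relative of the simulatability condition in authentication [14], and the logarithmic length of the stretches available to the mechanism is an Erdős–Rényi effect [15].

## III. Candidate Procedures

Suppose the mechanism waits until a long stretch of its data resembles a sample from a stationary law $\mu$. Let $K(\cdot|\mathbf w)$ be the nominal conditional law of the observations given the two-sided sequence $\mathbf w$; Appendix A constructs it. The observations in the selected stretch then follow $\mu K=\int K(\cdot|\mathbf w)\,\mu(d\mathbf w)$. The cost of waiting for the stretch is measured by

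$$
H(\mu)=\lim_n n^{-1}D(\mu_n\|W_n).
$$

Let $\mathcal S$ be the set of stationary laws with $H(\mu)<\infty$.

**Definition.** We say that $w$ *imitates* $Q$ if, in total variation,

$$
\inf_{\mu\in\mathcal S}\|(\mu K)_n-Q_n\|=0\quad\text{for every }n.
$$

The *cost of exact imitation* is

$$
\kappa=\inf\{H(\mu):\ \mu\in\mathcal S,\ \mu K=Q\},\qquad\inf\emptyset=\infty.
$$

We always have $\kappa>0$. A finite $\kappa$ implies imitation, and the converse holds when $w_t$ takes finitely many values (Appendix A).

For i.i.d. data ($d=1$), let $K_1$ be the conditional law of $\xi_t$ given $w_t$. Imitation then means that $Q_1$ lies in the total variation closure of $\{\nu K_1:\nu\ll W_1\}$, and

$$
\kappa=\inf\{D(\nu\|W_1):\ \nu K_1=Q_1\}. \tag{2}
$$

This follows by taking one-dimensional marginals in one direction and product laws in the other.

A *score* is a bounded measurable function $h$ of $k$ consecutive observations. For a stretch $V=(s,s+j]$, let $S(V)$ be the sum of $h$ over the windows of length $k$ contained in $V$. Put

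$$
G_j(w_1^j)=\mathsf E_\infty\big[S((0,j])\mid w_1^j\big].
$$

**Lemma 1.** *For every $0<r<\kappa$ there are a score $h$ with $Q(h)>0$ and constants $\delta>0$, $j_0$ such that*

$$
W_j(G_j>-j\delta)\le e^{-jr}\qquad(j\ge j_0).
$$

*If $w$ does not imitate $Q$, they can be chosen so that this probability is zero.*

*Proof.* See Appendix B.

Let $\hat\sigma(v)$ be the first minimizer of $s\mapsto S((0,s])$ over $0\le s\le v$. This is the estimator of [8], with the log-likelihood ratio replaced by the score of Lemma 1.

For the sequential problem assume $I<\infty$. Each of the following procedures stops at the first $t\ge n$ for which the stretch $(t-n,t]$ passes a test.

1. For $T_1$ the test is $dQ_n/dP_n\ge2\gamma$. The estimate is $\hat\tau_1=T_1-n/2$.
2. For $T_2$, used when $w$ does not imitate $Q$, the test also requires $S((t-n,t])\ge0$, with the score from the last statement of Lemma 1. The estimate is $\hat\tau_2=\hat\sigma(T_2)$.
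3. For $T_3$, used with a finite observation alphabet, the test requires $dQ_n/dP_n\ge2\gamma$ and that the stretch be typical.

A stretch of length $j$ is *typical* if every word $v$ of length at most $\lceil\sqrt{\log(j+1)}\rceil$ occurs in it $jQ(v)\pm j^{3/4}$ times. Let $\hat s$ be the least $s\le T_3$ such that $(s,s+j]$ is typical for all $j_1\le j\le T_3-s$. The constant $j_1$ depends only on the post-change model and is fixed in Appendix E. The third estimate is $\hat\tau_3=\max\{\hat s,T_3-n\}$.

In each case $n=(1+o(1))\log\gamma/I$. The $o(1)$ term is taken to vanish slowly enough that the $Q$-probability of failing the test tends to zero. For $T_3$ we require this probability to be $o(1/n)$.

## IV. Min-Max Optimality

The first theorem is an all-or-nothing law. Part (a) is the classical first-order delay result [6], included for comparison.

**Theorem 1.** *Assume $I<\infty$ and let $\gamma\to\infty$.*

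*(a) Every $T$ satisfying (1) has $\mathcal J(T)\ge(1-o(1))\log\gamma/I$. The rules $T_1$ and $T_2$ satisfy (1) and attain this bound.*

*(b) If $w$ does not imitate $Q$, then $\mathcal E(T_2,\hat\tau_2)=O(1)$. More precisely, there are $C,c>0$ such that for all large $\gamma$ and all $t,j$,*

$$
\mathsf P_t\big(|\hat\tau_2-t|\ge j\mid T_2>t,\mathcal F^w_t\big)\le Ce^{-cj}\quad\text{a.s.}
$$

*(c) If $w$ imitates $Q$, then every procedure satisfying (1), whatever its delay, has*

$$
\mathcal E(T,\hat\tau)\ge(1-o(1))\frac{\log\gamma}{2I}.
$$

*The procedure $(T_1,\hat\tau_1)$ attains this bound.*

*Proof.* See Appendix D.

Thus either the change is located within a bounded error at no first-order cost in delay, or no estimate improves to first order on subtracting a constant from the alarm time.

The example in [1] shows that a wrong guess about the mechanism's information can be costly. For location, the next theorem removes the need to guess and determines the price.

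**Theorem 2.** *Assume $I<\infty$ and a finite observation alphabet. The procedure $(T_3,\hat\tau_3)$ does not depend on $w$, satisfies (1), and has $\mathcal J(T_3)\sim\log\gamma/I$. Its error is $O(1)$ for every $w$ that does not imitate $Q$, and at most $(1+o(1))\log\gamma/I$ for every $w$.*

*The factor two relative to Theorem 1(c) is unavoidable. Any family of procedures that satisfies (1) and has error $o(\log\gamma)$ in case i) has error at least $(1-o(1))\log\gamma/I$ for every imitating $w$.*

*Proof.* See Appendix E.

The dichotomy is not an artifact of conditioning on rare events. It persists under a deadline, where the quality of the mechanism's information also enters the constant.

**Theorem 3.** *If $w$ does not imitate $Q$, then $\sup_N\mathcal R_N<\infty$. If it does, then $\mathcal R_N\to\infty$. In all cases, with $1/\infty=0$,*

$$
\mathcal R_N=\frac{\log N}{2\kappa}+o(\log N).
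$$

*The upper bounds are achieved by estimates that use only $\xi_1,\dots,\xi_N$.*

*Proof.* See Appendix F.

## V. Examples

**The four cases.** In case i), $\mu K=P$, so there is no imitation. In case ii), $\mu K=\mu$, so $\kappa=I$. In case iv), data processing gives $\kappa\ge I$. That mechanism can also copy the one of case ii), so Theorem 3 gives $\kappa=I$. It can copy any other mechanism by randomization, and hence $\kappa\ge I$ for every $w$.

Case iii) depends on the model. If the nominal observations are independent of the hidden chain, as assumed in [1], there is no imitation. For $I<\infty$ the cases then pair as i), iii) against ii), iv). For immediate detection in [1] they pair as i), ii) against iii), iv).

Suppose instead that only the transition matrix changes and that the $d$ emission laws of $\xi_t$ are linearly independent. In case iii) the map $\mu\mapsto\mu K$ is then injective, so the only exact imitator is the post-change hidden chain. With $\pi_0$ its stationary law,

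$$
\kappa=\sum_{z,z'}\pi_0(z)g_0(z'|z)\log\frac{g_0(z'|z)}{g_\infty(z'|z)}.
$$

The leading term of $\mathcal R_N$ therefore does not depend on the observation noise.

**A Gaussian phase transition.** Let $d=1$ and let $(\xi_t,w_t)$ be standard bivariate normal with correlation $0<|\rho|<1$. After the change let $\xi_t\sim\mathcal N(\theta,\sigma^2)$, with $(\theta,\sigma^2)\ne(0,1)$. Here $K_1(\cdot|w)=\mathcal N(\rho w,1-\rho^2)$, and all three regimes of Theorem 3 occur.

- If $\sigma^2<1-\rho^2$, the post-change density exceeds $(2\pi(1-\rho^2))^{-1/2}$ near $\theta$, which no mixture $\nu K_1$ can do. The error is bounded.
- If $\sigma^2=1-\rho^2$, the laws $\nu=\mathcal N(\theta/\rho,v)$ with $v\downarrow0$ give imitation. The only exact solution is a point mass, so $\kappa=\infty$. Hence $\mathcal R_N$ is unbounded but $o(\log N)$.
- If $\sigma^2>1-\rho^2$, the unique solution in (2) is $\mathcal N(\theta/\rho,v)$ with $v=(\sigma^2-1+\rho^2)/\rho^2$. Hence $2\kappa=\theta^2/\rho^2+v-1-\log v$.

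For a pure mean shift, $\mathcal R_N\sim\rho^2\log N/\theta^2$. The min-max sequential error is asymptotically $\log\gamma/\theta^2$ for every $\rho\ne0$, although it is bounded for $\rho=0$.

Maximum likelihood can fail even in the first regime. Suppose $\theta^2>\sigma^{-2}-1+2\log\sigma$. The log-likelihood ratio then has positive mean under $\mathcal N(\theta,1)=\nu K_1$, where $\nu=\mathcal N(\theta/\rho,1)$. Apply Lemma 3 of Appendix C with $m=M=\lfloor\rho^2\log N/\theta^2\rfloor$, with $p$ the density of $\nu^m$, and with $b=N^{3/4}$. The cumulative log-likelihood ratio drifts upward along the selected stretch and after it. Its minimizer therefore precedes the middle of the stretch with probability tending to one. So maximum likelihood has worst-case error at least of order $\log N$, while $\hat\sigma(N)$ has bounded error.

## VI. Conclusion

For finite hidden Markov models with positive transitions, the changetime can be recovered within a bounded error exactly when the mechanism cannot imitate the post-change law. Our results do not cover vanishing transition probabilities or continuous hidden states, such as the autoregressive example of [1]. They also leave open the growth rate of $\mathcal R_N$ when imitation is possible but $\kappa=\infty$.

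## Appendix

The constants $C,c>0$ may depend on the model and the score, but not on $t,\gamma,N,M$, on $\mu$, or on the procedure in a lower bound. The total variation norm is $\|\cdot\|$, and $\|\cdot\|_{\mathcal G}$ is the norm of the restriction to a $\sigma$-field $\mathcal G$.

### A. Preliminaries

Facts (P1)–(P3) are standard mixing estimates; see [16, Ch. 4]. The entropy arguments in (P4) and Appendix B follow the usual methods for Gibbs measures [17].

**(P1) Decoupling.** All transition and stationary probabilities lie in $[a,1]$. So in either regime, given everything up to time $t$, the law of the later data lies between $a$ and $1/a$ times the stationary law. In particular,

$$
a\,W_n\otimes W_m\le W_{n+m}\le a^{-1}W_n\otimes W_m,
$$

and likewise for $P$ and $Q$. All three laws are ergodic.

**(P2) Conditioning on $w$.** Let $\varphi(w|z)$ be the density of $w_t$ given $z_t=z$ with respect to $W_1$, chosen so that $\sum_z\pi(z)\varphi(w|z)=1$ for every $w$. Given $w$ on a finite interval $V$, the two-sided stationary chain is reweighted by $\prod_{t\in V}\varphi(w_t|z_t)$. The observations remain conditionally independent given the chain. Call this conditional law $K_V$.

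Under $K_V$ the chain is Markov. Its forward transition from time $t$ is proportional to $g_\infty(z'|z)\beta(z')$, where $\beta$ depends only on later $w$'s. Every row therefore dominates $a\beta/\sum_{z'}\beta(z')$. The backward transitions have the same property, with earlier $w$'s. This has two consequences.

- *Forgetting.* Altering, adding or deleting $w$'s after time $s+l$ changes the law of $(z,\xi)$ up to time $s$ by at most $2(1-a)^l$ in norm.
- *Comparison.* Doing so after time $s$ multiplies that law by a factor in $[a^2,a^{-2}]$. Indeed, these $w$'s enter only through $\sum_{z'}g_\infty(z'|z_s)\beta(z')$, which varies with $z_s$ by a factor of at most $1/a$.

Both statements also hold with time reversed. Limits therefore define $K_V$ for infinite intervals, and $K$ is the observation marginal of $K_{\mathbb Z}$. It commutes with shifts and satisfies $WK=P$. For a score $h$, the function $\mathbf w\mapsto K(h|\mathbf w)$ is a uniform limit of bounded functions of finitely many coordinates. Summing the forgetting bound over windows gives

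$$
\big|K_{V'}(S(V)\mid w_{V'})-G_j(w_V)\big|\le C\qquad(V'\supseteq V,\ |V|=j). \tag{3}
$$

**(P3) Concentration.** Consider a stretch of length $j$. Let $Y$ be a sum of functions bounded by $b$, each depending on at most $k$ consecutive observations in the stretch, with distinct starting times. Work under the post-change regime or under some $K_V$.

By the minorization above, conditioning on the past of the stretch, hidden states included, moves the mean of $Y$ by at most $C_ab$. The increments of its Doob martingale are at most $C_abk$, where $C_a$ depends only on $a$. Azuma's inequality gives

$$
\Pr\big(|Y-\mathsf EY|\ge x+C_ab\mid\text{past}\big)\le2\exp\big(-x^2/(2C_a^2b^2k^2j)\big).
$$

Now take the score of Lemma 1, put $h_*=k\|h\|_\infty$, and let $|V|=j$. If $V$ lies after the change, then

$$
\Pr(S(V)\le h_*\mid\text{past})\le Ce^{-cj}. \tag{4}
$$

If $V\subset[1,t]$ and $G_j(w_V)\le-j\delta$, then (3) gives

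$$
\mathsf P_\infty(S(V)\ge-h_*\mid w_1^t,\text{past})\le Ce^{-cj}. \tag{5}
$$

Comparing the minimum that defines $\hat\sigma(v)$ with the value at any $t\le v$ shows that

$$
\begin{aligned}
\hat\sigma(v)=t+j&\ \Rightarrow\ S((t,t+j])\le h_*,\\
\hat\sigma(v)=t-j&\ \Rightarrow\ S((t-j,t])\ge-h_*.
\end{aligned} \tag{6}
$$

**(P4) Entropy.** By (P1), $D(\mu_n\|W_n)+\log a$ is superadditive. Hence $H$ exists, and

$$
\mathcal S_r:=\{\mu:H(\mu)\le r\}=\{\mu:\ D(\mu_n\|W_n)\le nr-\log a\ \text{ for all }n\}.
$$

The divergence of a two-term mixture is within $\log2$ of the mixture of the divergences, so $H$ is affine.

Give measures the topology generated by bounded measurable functions of finitely many coordinates. Sublevel sets of relative entropy are weakly compact in $L^1(W_n)$. By the theorems of Tychonoff and Kolmogorov, $\mathcal S_r$ is compact. By (P2), $\mu\mapsto\mu K$ is continuous. So a finite $\kappa$ is attained. For a finite alphabet of $w_t$ we have $\mathcal S=\mathcal S_r$ for some $r$, and imitation is then equivalent to $\kappa<\infty$.

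If $H(\mu)=0$, the marginal divergences are bounded. Then $\mu\ll W$, and $\mu=W$ by ergodicity. Since $WK=P\ne Q$, we obtain $\kappa>0$. The same argument gives $I>0$.

When $\kappa<\infty$, the minimizers form a nonempty compact convex set. By the Krein–Milman theorem it has an extreme point $\mu$. If $\mu$ is a proper mixture of two stationary laws, both are mapped to $Q$, because $Q$ is ergodic. Both are then minimizers, because $H$ is affine, and so they coincide. Thus *there is an ergodic minimizer*.

**(P5) Limit theorems.** Kingman's theorem [18] says that an integrable subadditive cocycle over an ergodic system, divided by $n$, converges a.s. to the limit of its normalized means. By (P1), $\log(dQ_n/dP_n)$ is additive up to a constant. So, if $I<\infty$,

$$
n^{-1}\log(dQ_n/dP_n)\to I\qquad Q\text{-a.s.} \tag{7}
$$

Barron's theorem [19] says that, for a stationary ergodic law on a standard Borel alphabet with finite divergence rate relative to an i.i.d. law, the normalized log-density converges a.s. to that rate. Apply it to an ergodic $\mu\in\mathcal S$ relative to $W_1^{\mathbb Z}$. Apply Kingman's theorem under $\mu$ to $\log(dW_n/dW_1^n)$, which is additive up to a constant and bounded by $n\log(1/a)$ in absolute value. Subtracting the two limits gives

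$$
n^{-1}\log(d\mu_n/dW_n)\to H(\mu)\qquad\mu\text{-a.s.} \tag{8}
$$

### B. Proof of Lemma 1

Choose $r<r'<\kappa$. The compact convex set $\{\mu K:\mu\in\mathcal S_{r'}\}$ does not contain $Q$. By the Hahn–Banach theorem, after adding a constant, there are a score $h$ and $\delta>0$ with

$$
Q(h)>0,\qquad\mu K(h)\le-2\delta\quad(\mu\in\mathcal S_{r'}). \tag{9}
$$

If there is no imitation, some $Q_k$ is at positive distance from the convex set $\{(\mu K)_k:\mu\in\mathcal S\}$. Its members are absolutely continuous with respect to $P_k$, by the comparison in (P2). Separation in $L^1(P_k+Q_k)$ then gives (9) for all $\mu\in\mathcal S$.

Let $E=\{G_j>-j\delta\}$ and suppose $W_j(E)>0$. Concatenate independent blocks with law $W_j(\cdot|E)$ and apply a uniform random shift. This gives a stationary law $\mu$. By (P1), convexity of divergence and (3),

$$
H(\mu)\le\frac1j\log\frac1{aW_j(E)},\qquad\mu K(h)\ge-\delta-\frac Cj .
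$$

For large $j$ the second bound violates the inequality in (9). Without imitation this is a contradiction, so $W_j(E)=0$. In general it forces $H(\mu)>r'$. Then $W_j(E)\le a^{-1}e^{-jr'}\le e^{-jr}$ for large $j$. ∎

### C. Two lemmas for the lower bounds

Consider measures on sequences $(z_0,\xi_1,\xi_2,\dots)$. Put $\mathcal G_n=\sigma\{z_0,\xi_1,\dots,\xi_n\}$ and $B=\pi\otimes Q$. For $\mu\in\mathcal S$ let $p_m=d\mu_m/dW_m$, and let $A_m^\mu$ be the law of the sequence under $p_m(w_1^m)\,\mathsf P_m$. This describes $m$ selected nominal samples followed by the true change.

The junction at time $m$ may leave a trace in the data. The next lemma shows that averaging over $m$ erases it. For $0<\epsilon<1/2$ define the integer sets

$$
J_0=\{m:1\le m\le\epsilon M\},\qquad J_M=\{m:(1-\epsilon)M\le m\le M\}.
$$

**Lemma 2.** *Suppose $w$ imitates $Q$. There are a probability measure $A\le CB$ with $A(z_0=y)\ge a\pi(y)$ for all $y$, and laws $\mu^M\in\mathcal S$, such that for every fixed $\epsilon$ and for $J=J_0,J_M$,*

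$$
\Big\|\frac1{|J|}\sum_{m\in J}A_m^{\mu^M}-A\Big\|\to0\qquad(M\to\infty).
$$

*If $\mu\in\mathcal S$ satisfies $\mu K=Q$, one may take $\mu^M=\mu$ for all $M$.*

*Proof. Step 1: construction of $A$.* Let $A^\mu$ be the law of the sequence under $\int K_{[1,\infty)}\,d\mu$. It is affine in $\mu$. By (P2),

$$
A^\mu\le a^{-3}\,\pi\otimes\mu K,\qquad A^\mu(z_0=y)\ge a\pi(y).
$$

If $\mu K=Q$, take $A=A^\mu$.

In general, choose $\nu^i\in\mathcal S$ with $\|(\nu^iK)_i-Q_i\|\le1/i$. Taking the minimum of $A^{\nu^i}$ and $a^{-3}B$ on $\mathcal G_i$ gives functions $0\le\Lambda^i\le a^{-3}$ with

$$
\|A^{\nu^i}-\Lambda^iB\|_{\mathcal G_i}\le C/i .
$$

A subsequence converges weakly in $L^2(B)$ to some $\Lambda$. By Mazur's lemma, for every $M$ some finite convex combination of $\{\Lambda^i:i\ge M\}$ is within $1/M$ of $\Lambda$ in $L^1(B)$. Let $\mu^M$ be the same combination of the $\nu^i$, and put $A=\Lambda B$.

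In both cases $A=\Lambda B$ has the stated properties, and

$$
\epsilon_M:=\|A^{\mu^M}-A\|_{\mathcal G_M}\to0 .
$$

*Step 2: an almost local density.* Write $A_m=A_m^{\mu^M}$ for $m\le M$. Let $Q^y=r_yQ$ be the post-change law started from hidden state $y$, so that $a\le r_y\le1/a$. Then

$$
A_m=\sum_yA_m(\cdot\,,z_m=y)|_{\mathcal G_m}\otimes Q^y,
\qquad
B=\sum_y(\beta_yB|_{\mathcal G_m})\otimes Q^y,
$$

where $(\beta_y)$ is a $\mathcal G_m$-measurable probability vector.

By the comparison in (P2), $A_m\le a^{-2}A^{\mu^M}$ on $\mathcal G_m$. So $A_m(\cdot\,,z_m=y)|_{\mathcal G_m}$ is within $C\epsilon_M$ of $\alpha_yB|_{\mathcal G_m}$ for some $\mathcal G_m$-measurable $0\le\alpha_y\le C$. Hence $\|A_m-\Lambda_mB\|\le C\epsilon_M$, where

$$
\Lambda_m=\frac{\sum_y\alpha_y\,r_y(\xi_{m+1},\xi_{m+2},\dots)}{\sum_y\beta_y\,r_y(\xi_{m+1},\xi_{m+2},\dots)}\le C .
$$

*Step 3: averaging.* By martingale convergence,

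$$
\eta_l=(1-a)^l+\|\Lambda-\mathsf E_B[\Lambda|\mathcal G_l]\|_{L^1(B)}+\sum_y\|r_y-\mathsf E_Q[r_y|\xi_1^l]\|_{L^1(Q)}
$$

tends to zero as $l\to\infty$. Put $D_m=\Lambda_m-\Lambda$, which is bounded by $C$.

Replace $\Lambda$ and the $r_y$ by the conditional expectations above. Since the denominator of $\Lambda_m$ stays at least $a$, this shows that $D_m$ is within $C\eta_l$ in $L^1(B)$ of a bounded $\mathcal G_{m+l}$-measurable function.

On the other hand, forgetting gives $\|A_m-A^{\mu^M}\|_{\mathcal G_{m-l}}\le2(1-a)^l$ for $m>l$. Therefore

$$
\|\mathsf E_B[D_m|\mathcal G_{m-l}]\|_{L^1(B)}\le C(\eta_l+\epsilon_M).
$$

Together these give $|\mathsf E_B[D_mD_{m'}]|\le C(\eta_l+\epsilon_M)$ whenever $m'\ge m+2l$. Consequently

$$
\mathsf E_B\Big[\Big(\frac1{|J|}\sum_{m\in J}D_m\Big)^2\Big]\le C\Big(\eta_l+\epsilon_M+\frac l{|J|}\Big).
$$

Let $M\to\infty$ and then $l\to\infty$. ∎

The second lemma shows that a mechanism with a deadline can realize such a selection.

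**Lemma 3.** *Let $1\le m\le M\le N$, $L=\lfloor N/M\rfloor$ and $b>0$. Let $p$ be a probability density relative to $W_m$, and put $t_i=iM+m$. Every estimate satisfies*

$$
\begin{aligned}
\sup_{\tau\le N}\mathsf E_\tau|\hat\tau-\tau|\ \ge\ &\frac1L\sum_{i=0}^{L-1}\mathsf E_{t_i}\big[p(w_{iM+1}^{t_i})\min\{|\hat\tau-t_i|,M\}\big]\\
&-M\Big(\int_{p>b}p\,dW_m+\sqrt{(b+2a^{-2})/L}\Big).
\end{aligned}
$$

*Proof.* Let $X_i$ be $p\mathbf 1_{\{p\le b\}}$ evaluated at $w_{iM+1}^{t_i}$, and put $U=L^{-1}\sum_iX_i$. Under $\mathsf P_\infty$ we have $\mathsf EX_i\le1$ and $\operatorname{Var}X_i\le b$. The conditional mean of $X_i$ given $z_{iM}$ lies in $[0,1/a]$. Mixing of the chain therefore gives

$$
|\operatorname{Cov}(X_i,X_{i'})|\le a^{-1}(1-a)^{|i-i'|-1}\qquad(i\ne i').
$$

It follows that $\mathsf E_\infty(U-1)^+\le\sqrt{(b+2a^{-2})/L}$.

Let the mechanism use the weights

$$
u_{t_i}=\min\Big\{\frac{X_i}L,\Big(1-\sum_{i'<i}\frac{X_{i'}}L\Big)^+\Big\},
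$$

and put any remaining mass at $N$. These weights are adapted, and $\sum_i(X_i/L-u_{t_i})=(U-1)^+$. Truncate the loss at $M$. Replacing $u_{t_i}$ by $X_i/L$, and then $X_i$ by $p$, costs at most the two error terms in the statement. ∎

For a measure $A'$ on $(z_0,\xi_1,\dots)$, define $\Gamma_sA'$ as follows. Relabel the sequence as $(z_s,\xi_{s+1},\dots)$. Then draw $\xi_1^s$, and any random seed of the procedure, from the nominal law given $z_s$. The Markov property gives

$$
\text{the law of the observations under }\ p_m(w_{s+1}^{s+m})\,\mathsf P_{s+m}\ \text{ is }\ \Gamma_sA_m^\mu. \tag{10}
$$

### D. Proof of Theorem 1

*Upper bounds in (a) and (c).* Under $\mathsf P_\infty$, each stretch passes the likelihood ratio test with probability at most $1/(2\gamma)$. So each of the three rules has $\mathsf P_\infty(T\le t)\le t/(2\gamma)$, and summing over $t$ gives (1).

By (7) and (4), $n$ can be chosen as in Section III for $T_1$ and $T_2$. Let $q$ be $1/a$ times the $Q$-probability of failing the test, so $q\to0$. Apply (P1) to successive disjoint stretches after a change at $t$. Given everything up to $t$, we obtain $\mathsf P_t(T-t>in\mid\text{past})\le q^i$, and hence

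$$
\mathsf E_t[(T-t-n)^+\mid\text{past}]\le\frac{nq}{1-q}. \tag{11}
$$

This gives $\mathcal J\le n(1+o(1))$ and $\mathcal E(T_1,\hat\tau_1)\le n/2+o(n)$.

*Part (b).* Write $T=T_2$. By (4) and (6), the probability that $\hat\tau_2=t+j$ is at most $Ce^{-cj}$, given everything up to $t$.

For errors to the left we must control the conditioning on $\{T>t\}$. We use the induction from the proof of the Lovász local lemma [20]. Fix $w_1^t$ and write $\mathsf K=\mathsf P_\infty(\cdot|w_1^t)$. By Lemma 1, for almost every $w_1^t$, inequality (5) holds for all stretches in $[1,t]$. Short stretches are absorbed into $C$.

Put $q_n=2Ce^{-cn}$, and take $\gamma$ so large that $(1-q_n)^n\ge1/2$ and $1-q_n\ge e^{-c/2}$. We claim that

$$
\mathsf K(T=v\mid T\ge v)\le q_n\qquad(v\le t).
$$

This is trivial for $v<n$. For $v\ge n$, inequality (5) gives

$$
\mathsf K(T=v)\le Ce^{-cn}\,\mathsf K(T>v-n).
$$

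The induction hypothesis gives $\mathsf K(T\ge v)\ge\frac12\mathsf K(T>v-n)$, which proves the claim.

By (5), (6) and the claim,

$$
\mathsf P_t(\hat\tau_2=t-j,\ T>t\mid w_1^t)\le Ce^{-cj}\,\mathsf K(T>t-j)\le Ce^{-cj/2}\,\mathsf K(T>t). \tag{12}
$$

Summing the two tails proves (b).

*Lower bound in (a).* We follow Lai [6]. Fix $0<\epsilon<1/2$ and put $M=\lfloor(1-\epsilon)\log\gamma/I\rfloor$. There is an $s$ with $\mathsf P_\infty(T>s)>0$ and

$$
\mathsf P_\infty(T\le s+M\mid T>s)\le M/\gamma .
$$

Otherwise, summing over multiples of $M$ would give $\mathsf E_\infty[T]<\gamma$.

For a signed measure $A'$ write

$$
\widehat{A'}=\mathbf 1_{\{T>s\}}\,\Gamma_sA'\big/\mathsf P_\infty(T>s).
$$

Since $\pi\ge a$, we have $\|\widehat{A'}\|\le\|A'\|/a$. Under $\widehat B$, the past is nominal conditioned on $\{T>s\}$, and the future is independent of it with law $Q$. By (P1), on the observations,

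$$
a\widehat B\le\mathsf P_s(\cdot\mid T>s)\le\widehat B/a. \tag{13}
$$

The same comparison holds for $\mathsf P_\infty(\cdot\mid T>s)$, with $P$ in place of $Q$. A change of measure and (7) now give, uniformly over procedures,

$$
\widehat B(T\le s+M)\le Q\Big(\frac{dQ_M}{dP_M}>\gamma^{1-\epsilon/2}\Big)+\gamma^{1-\epsilon/2}\frac M{a\gamma}\to0. \tag{14}
$$

With (13), this yields $\mathcal J(T)\ge\mathsf E_s[T-s\mid T>s]\ge(1-o(1))M$. Let $\epsilon\to0$.

*Lower bound in (c).* Keep $s$ and $M$. Take $A$ and $A_m=A_m^{\mu^M}$ from Lemma 2, so that $a\le\|\widehat A\|\le1/a$ and $\widehat A\le C\widehat B$. We may assume $\mathcal E:=\mathcal E(T,\hat\tau)\le M$. Put

$$
\ell_m=\min\{|\hat\tau-s-m|,M\}.
$$

Use the definition of $\mathcal E$ at time $s+m$, with the $\mathcal F^w_{s+m}$-measurable weight $p_m(w_{s+1}^{s+m})$. By (10), for $1\le m\le M$,

$$
\widehat A_m(\ell_m)\le\mathcal E\,\|\widehat A_m\|+M\,\widehat A_m(T\le s+M).
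$$

For $m_*\in\{0,M\}$ and $m\in J_{m_*}$ we have $|\ell_m-\ell_{m_*}|\le\epsilon M$. Average the last display over $J_{m_*}$ and apply Lemma 2 and (14). This gives

$$
\widehat A(\ell_{m_*})\le\mathcal E\,\|\widehat A\|+C\epsilon M+o(M),\qquad m_*=0,M. \tag{15}
$$

Since $\ell_0+\ell_M\ge M$, adding the two inequalities gives $\mathcal E\ge M/2-C\epsilon M-o(M)$. Let $\epsilon\to0$. ∎

### E. Proof of Theorem 2

Let $e_j$ be the largest probability, over initial hidden states, that a post-change stretch of length $j$ is atypical. Only $e^{O(\sqrt{\log j})}$ words are tested, so (P3) gives $e_j\le\exp(-j^{1/3})$ for large $j$. Fix $j_1$ with $\sum_{j\ge j_1}e_j\le1/2$.

For fixed $\epsilon>0$, the probability $Q(\log(dQ_n/dP_n)<n(I-\epsilon))$ decays exponentially. To see this, use (P1) to bound the log-likelihood ratio below by a sum over disjoint blocks of a large fixed length, losing a constant per block. The block terms are $Q$-a.s. bounded because the alphabet is finite, so (P3) applies. A diagonal choice now gives $n\sim\log\gamma/I$ with $nq\to0$. The false alarm and delay claims follow as in Appendix D.

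*Errors to the right.* Let the change occur at $t$, and put $s_0=t$. If $(s_i,s_i+j]$ is atypical for some $j\ge j_1$, let $s_{i+1}=s_i+j$ for the least such $j$. Otherwise stop and set $s^*=s_i$.

Given the past, each stage has a successor with probability at most $1/2$, and its expected increment is at most $\sum_jje_j$. Hence

$$
\mathsf E_t[s^*-t\mid\text{past}]\le2\sum_jje_j<\infty .
$$

By construction $\hat s\le s^*$. Together with (11), this bounds the conditional mean of $(\hat\tau_3-t)^+$ by a constant.

*Errors to the left.* On $\{T_3>t\}$ we always have $t-\hat\tau_3\le n$. This proves the bound for arbitrary $w$.

Suppose $w$ does not imitate $Q$, and take its score from Lemma 1. Every sufficiently long typical stretch has $S(V)\ge0$, since $Q(h)>0$. So by (5), a pre-change stretch of length $j$ is typical with probability at most $Ce^{-cj}$, given $w_1^t$ and its past. On $\{T_3>t\}$, the event $\hat s=t-j$ with $j\ge j_1$ forces $(t-j,t]$ to be typical. The induction leading to (12) now applies to $T_3$ and $\hat s$ without change. As $\hat\tau_3\ge\hat s$, the error is $O(1)$.

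*The factor two.* Suppose the error in case i) is $o(\log\gamma)$. Take $s$ and $M$ as in Appendix D. Markov's inequality, (13) and $\widehat A\le C\widehat B$ give $\widehat A(|\hat\tau-s|>\epsilon M)\to0$. Hence

$$
\widehat A(\ell_M)\ge(1-\epsilon)M\,\big(\|\widehat A\|-o(1)\big).
$$

Insert this in (15) with $m_*=M$, and let $\epsilon\to0$. ∎

### F. Proof of Theorem 3

*Upper bounds.* Fix $0<r<\kappa$, take the score of Lemma 1, and write $\hat\sigma=\hat\sigma(N)$. For every mechanism, (4) and (6) give $\mathsf P_\tau(\hat\sigma=\tau+j)\le Ce^{-cj}$. For $j\ge j_0$, (5) and (6) give

$$
\begin{aligned}
\mathsf P_\tau(\hat\sigma=\tau-j)&\le Ce^{-cj}+\sum_{t=j}^N\mathsf E_\infty\big[u_t\mathbf 1_{\{G_j(w_{t-j+1}^t)>-j\delta\}}\big]\\
&\le Ce^{-cj}+Ne^{-jr}.
\end{aligned}
$$

Without imitation the sum vanishes for a suitable score, so $\hat\sigma$ has bounded error.

In general, $(\hat\sigma-\tau)^+$ and $(\tau-\hat\sigma-r^{-1}\log N)^+$ have bounded means, uniformly in $N$ and in the mechanism. The estimate $\hat\sigma+\log N/(2r)$ therefore has error at most $\log N/(2r)+O(1)$. Let $r\uparrow\kappa$.

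*Lower bounds.* Suppose $w$ imitates $Q$. Apply Lemma 3 with $p=p_m=d\mu_m^M/dW_m$, and average over $m\in J_0$ and over $m\in J_M$. By (10) and Lemma 2, in each block both averaged laws can be replaced by the same law $\Gamma_{iM}A$. The losses at the two ends of a block add up to at least $M$. Adding the two bounds gives

$$
\frac{\mathcal R_N}M\ge\frac12-\epsilon-\zeta_M-\max_{m\le M}\mu^M(p_m>b)-\sqrt{\frac{b+2a^{-2}}{\lfloor N/M\rfloor}}. \tag{16}
$$

Here $\zeta_M$ is the larger of the two norms in Lemma 2. It does not depend on $N$ and tends to zero as $M\to\infty$.

First take $\epsilon=1/8$, fix a large $M$, put $b=\sqrt N$, and let $N\to\infty$. The last two terms of (16) vanish, so $\liminf_N\mathcal R_N\ge M/4$. Since $M$ is arbitrary, $\mathcal R_N\to\infty$.

Finally, suppose $\kappa<\infty$. Let $\mu^M=\mu$ be the ergodic minimizer from (P4), and take

$$
M=\Big\lfloor(1-2\epsilon)\frac{\log N}\kappa\Big\rfloor,\qquad b=N^{1-\epsilon}.
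$$

By (8), $\max_{m\le M}\log p_m\le(\kappa+o(1))M$ holds $\mu$-a.s. So the last three terms of (16) tend to zero. Letting $\epsilon\to0$ gives

$$
\liminf_N\frac{\mathcal R_N}{\log N}\ge\frac1{2\kappa}. \qquad∎
$$
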